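# The Exact Price of Adaptive Corruptions in Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many extra samples robust matrix completion needs when the corruptions may depend on the sampled positions. The unknown $n\times n$ matrix has uniformly random row and column spaces of dimension $r$, where $\log n\ll r\ll n^{1/3}$, and arbitrary singular values. An adversary overwrites a fixed fraction $\epsilon<1/4$ of the samples in every row and column, and adds arbitrary dense noise. We show that the sharp threshold for stable recovery is $2nr/(1-2\epsilon)$ samples if the false values may depend on the sampled positions, and $2nr/(1-\epsilon)$ samples if they are fixed beforehand.

At any fixed factor above the threshold, the mean absolute error of our estimator is at most a constant times that of the noise. The constant does not depend on the dimension, rank or condition number. At any fixed factor below the threshold, or for any fixed $\epsilon>1/4$, no estimator reliably recovers a product of Gaussian factors exactly, even without noise. The results are information-theoretic: the estimator is not computationally efficient.

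## 1 Introduction

### Background

An $n\times n$ matrix of small rank $r$ has about $2nr$ degrees of freedom, so at least that many entries are needed to determine it. In robust matrix completion some of the sampled entries are false, and further samples must be spent on correcting them.

How many depends on what the adversary knows. An *oblivious* adversary knows the matrix but prepares its false values before the sample is drawn. An *adaptive* adversary sees the sample first. Singh [1] drew attention to this distinction and proposed an algorithm for the adaptive case. That paper closes by asking what the independence assumption contributes, and how recovery from noisy data compares with information-theoretic limits.

Bounds that hide constant factors cannot settle the first question, because the difference turns out to be a constant factor. Algebraic uniqueness theorems cannot settle the second, because they do not control the amplification of noise. We address both questions for matrices with random singular subspaces.

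### Related Work

For bounded incoherence, Cherapanamjeri, Gupta and Jain [2] correct a fraction of order $1/r$ of oblivious corruptions from $nr^2\operatorname{polylog}n$ samples. Singh [1] states a guarantee for a fraction of order $1/r^2$ of adaptive corruptions, with further dependence on the singular values. Wang and Wei [3] handle a fraction of order $1/r^2$ without sample splitting, using $O(nr^3\log n)$ samples at bounded condition number. Klopp, Lounici and Tsybakov [4] give error rates with both noise and corruptions.

Without corruptions, $O(nr\log n)$ samples suffice for nuclear norm minimization at bounded incoherence [5]. For random subspaces, Kelner et al. [6] use $nr^{1+o(1)}\operatorname{polylog}n$ samples and amplify noise by $r^{1.5+o(1)}$ in Frobenius norm. All of these methods are efficient, and most apply to every incoherent matrix. None identifies a leading constant.

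Ashraphijuo, Aggarwal and Wang [7] give sufficient conditions for identifying a generic matrix from noiseless samples with generic corruption values. The closest sharp threshold is that of Peled and Peleg [8] for generic rigidity of random graphs in growing dimension, which builds on [9]. They show that the rigidity closure is dense, extract cliques from it, and enlarge the cliques. We borrow that outline. Their tools are matroidal and exact, so each step needs a different argument in the presence of noise.

The two thresholds have a counterpart in coding theory over large alphabets. A code of rate $R$ corrects at most a fraction $(1-R)/2$ of worst-case errors, by the Singleton bound, whereas limiting the adversary's knowledge can restore the capacity for random errors [10]. In matrix completion, however, the code cannot be designed.

### Contributions

Let $R$ be $2nr$ divided by the expected number of samples. Suppose that the singular subspaces are random, that $r\le cn^{1/3}$, and that there are at least $Cn\log n$ samples. We show that the critical corruption fractions are

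$$\epsilon_{\rm ad}(R)=\min\Big\{\frac14,\frac{1-R}{2}\Big\},\qquad \epsilon_{\rm ob}(R)=\min\Big\{\frac14,\,1-R\Big\}.$$

Independence therefore makes no difference for $R\le1/2$, and it doubles the correctable fraction for $3/4\le R<1$. The gain persists when the *locations* of the corruptions are chosen adaptively. Only their values must be fixed in advance.

At any fixed distance below either threshold, noise is amplified in mean absolute value by a dimension-free constant. We know of no published guarantee of this kind near $2nr$ samples, even for $\epsilon=0$. The main new ingredient is a dimension-free description of the set on which two low-rank matrices with Gaussian-like factors approximately agree.

### Paper Organization

Section 2 gives the model, and Section 3 the estimator and the two main theorems. Section 4 states the main steps of the analysis. Section 5 lists open questions. The proofs are in Appendix A.

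## 2 Problem Setup

A *line* is a row or a column. The *degree* of a line in $H\subseteq[n]^2$ is the number of entries of $H$ on it. A *rectangle* is a set $I\times J$. We write $U_i$ for the $i$th row of $U$, $|x|$ for the Euclidean norm, and $\|Z\|_1=\sum_{i,j}|Z_{ij}|$.

**Assumption 1. *Random subspaces.*** $L^*=U^*\Sigma^*(V^*)^T$, where $U^*,V^*\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. The $r\times r$ matrix $\Sigma^*$ is arbitrary and may depend on $U^*,V^*$.

This includes Haar-distributed singular vectors with any prescribed singular values.

**Assumption 2. *Sampling.*** Each entry belongs to $\Omega$ with probability $p$, independently of the other entries and of $(U^*,\Sigma^*,V^*)$. We put

$$d=pn,\qquad N=pn^2,\qquad R=2nr/N=2r/d.$$

**Definition 1.** *A set $T\subseteq\Omega$ is $\epsilon$-sparse if it contains at most an $\epsilon$ fraction of the sampled entries of every line.*

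**Assumption 3. *Corruptions and noise.*** For an $\epsilon$-sparse set $T$ and matrices $Y,E$, we observe

$$M_e=\begin{cases}L^*_e+E_e,&e\in\Omega\setminus T,\\ Y_e+E_e,&e\in T,\end{cases}\qquad\text{where}\quad\sum_{e\in\Omega}|E_e|\le\sigma N.$$

An *adaptive* adversary chooses $T,Y,E$ with full knowledge. An *oblivious* adversary is restricted in one way: $(U^*,\Sigma^*,V^*,Y)$ must be independent of $\Omega$. It still chooses $T$ and $E$ with full knowledge.

A sparse corruption matrix $S$ fixed before sampling, as in [2], corresponds to $Y=L^*+S$ and $T=\Omega\cap\operatorname{supp}S$.

## 3 Algorithm and Main Result

Our estimator looks for a low-rank matrix that fits the data outside an $\epsilon$-sparse set. The rank constraint alone is insufficient: if $\Sigma^*$ is singular, one entry of $L^*$ can be changed arbitrarily without exceeding rank $r$. We therefore require the factors to resemble Gaussian matrices.

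**Definition 2.** *Let $\beta\in(0,1)$ and $s=\lceil r/\beta\rceil$. A test set is a set of the form*

$$\{u\in\mathbb R^r:\ \text{some }a\in\mathbb R^r\text{ has }|u\cdot w_t-a\cdot v_t|\le1\text{ for at least }h\text{ indices }t\in[s]\},$$

*where $w_t,v_t\in\mathbb R^r$ and $h\in\{0,\dots,s\}$. A factor $U\in\mathbb R^{n\times r}$ is $\beta$-regular if:*

- *(R1) $\sum_i(U_i\cdot x)^4\le16n|x|^4$ for all $x$;*
- *(R2) the fraction of its rows in any test set is within $\beta$ of the standard Gaussian measure of that set.*

*An $n\times n$ matrix is $\beta$-regular if it can be written $U\Sigma V^T$ with $\beta$-regular factors $U,V$.*

**Definition 3.** *Such a matrix is $(\beta,b,\gamma)$-admissible for $\Omega$ if its regular factors can also be chosen as follows. For every column $j$, with sampled rows $\Omega_j$, and every $x\in\mathbb R^r$,*

$$\sum_{i\in\Omega_j}(U_i\cdot x)^2\le9d|x|^2,$$

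$$\sum_{i\in S}|U_i\cdot x|\ge bd|x|\quad\text{for all }S\subseteq\Omega_j\text{ with }|S|\ge\tfrac{1+\gamma}{2}d.$$

*The same holds for $V$ on every row.*

Definition 3 says that the robust regression problem on each line is well posed.

> **Algorithm 1: Trimmed Fit over Admissible Matrices**
>
> **Input:** $\Omega$, the observations $M$, and $p,r,\epsilon,\sigma,\beta,b,\gamma$.
>
> **Return** any $(\beta,b,\gamma)$-admissible matrix $X$ for which some $\epsilon$-sparse set $T'$ satisfies
> $$\sum_{e\in\Omega\setminus T'}|X_e-M_e|\le\sigma N.$$

We make no claim about running time. In the next two theorems, $\epsilon^*$ means $\epsilon_{\rm ad}(R)$ for the adaptive model and $\epsilon_{\rm ob}(R)$ for the oblivious model.

**Theorem 1.** *For every $\gamma\in(0,1/4)$ there are $\beta,b,c,C>0$, depending only on $\gamma$, with the following property. Let Assumptions 1–3 hold, with*

$$1\le r\le cn^{1/3},\qquad pn\ge C\log n,\qquad 0\le\epsilon\le\epsilon^*-\gamma,\qquad\sigma\ge0.$$

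*With probability at least $1-1/n$, the matrix $L^*$ is feasible for Algorithm 1, and every feasible $X$ satisfies*

$$\frac1{n^2}\|X-L^*\|_1\le C\sigma.$$

*In particular, recovery is exact when $\sigma=0$.*

**Theorem 2.** *For every $\gamma\in(0,1/4)$ there are $c,C>0$ with the following property. Let Assumptions 1 and 2 hold with $\Sigma^*$ the identity, and let*

$$1\le r\le cn,\qquad pn\ge C\log n,\qquad\epsilon\ge\max\{0,\epsilon^*+\gamma\}.$$

*There is a randomized adversary of the given type, using no noise, against which every estimator returns $L^*$ with probability at most $1/2+1/n$.*

For fixed $\epsilon<1/4$ and $\log n\ll r\ll n^{1/3}$, solving $\epsilon=\epsilon^*$ for $N$ gives the two sample thresholds in the abstract.

## 4 Analysis

The first step is to check that the true matrix is a candidate.

**Lemma 3.** *For $\gamma\in(0,1/4)$ there is $b=b(\gamma)\in(0,1)$ such that the following holds for every $\beta\in(0,1)$, with $c,C$ depending on $\beta,\gamma$. If $r\le cn^{1/3}$, $R\le1$ and $d\ge C\log n$, then $L^*$ is $(\beta,b,\gamma)$-admissible with probability at least $1-n^{-2}$.*

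We treat both adversaries together. Up to a factor of two in $\sigma$, a feasible $X$ gives two sets $H,H'\subseteq\Omega$ such that

$$\text{all degrees in }H\text{ are at least }(R+\tfrac\gamma2)d,\qquad\sum_{e\in H}\min\{|X_e-L^*_e|,|X_e-Y_e|\}\le\sigma N,\tag{1}$$

$$\text{all degrees in }H'\text{ are at least }(\tfrac12+\gamma)d,\qquad\sum_{e\in H'}|X_e-L^*_e|\le\sigma N.\tag{2}$$

Condition (1) supplies more equations than unknowns. Condition (2) prevents $X$ from splitting into blocks that fit $L^*$ separately.

The factor of two between the thresholds arises in (1), which is useful only if $Y$ is independent of $\Omega$. In that case, fitting a false value is as much of a constraint as fitting a true one, so only $T'$ is discarded. Against an adaptive adversary, $T$ must be discarded as well.

The remaining proof has two parts: recovery on most lines, and extension to all lines.

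**Theorem 4.** *For $\gamma\in(0,1/4)$ and $\rho\in(0,1)$ there are $\beta\in(0,1/8]$ and $c,C>0$ with the following property. Let $r\le cn$, $R\le1$ and $d\ge C\log n$. Fix $\sigma>0$, a $\beta$-regular $L^*$ and any matrix $Y$.*

*With probability at least $1-2n^{-2}$ over $\Omega$, every $\beta$-regular $X$ satisfying (1) and (2), for some $H,H'\subseteq\Omega$, admits sets $I,J$ with*

$$|I^c|,|J^c|\le\rho n/2,\qquad\|(X-L^*)_{I\times J}\|_F\le C\sigma n.$$

Call $\Omega$ *$\lambda$-uniform* if all its degrees lie in $[(1-\lambda)d,(1+\lambda)d]$ and

$$|\Omega\cap(I\times J)|\le p|I||J|+\lambda d\sqrt{|I||J|}\quad\text{for all }I,J.$$

**Lemma 5.** *Let $\rho=\min\{\gamma/2,b^2/36\}$ and $\beta\le1/8$. Suppose that $\Omega$ is $(\rho/2)$-uniform, that $X$ and $L^*$ are $(\beta,b,\gamma)$-admissible, and that (2) holds. If $|I^c|,|J^c|\le\rho n/2$, then*

$$\|X-L^*\|_1\le C(b)\big(\sigma n^2+n\|(X-L^*)_{I\times J}\|_F\big).$$

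Theorem 4 rests on two lemmas. The first says that $D$ parameters can fit only about $D$ samples by accident. The coefficient of $D$ is exactly one, and the tolerance of the fit plays no role.

**Lemma 6.** *For $\eta\in(0,1)$ there is $\delta_0\in(0,1)$ with the following property. Fix a family of sets $A(x)\subseteq[n]^2$, $x\in\mathbb R^D$. Suppose that the membership of each entry is determined by the signs of four polynomials of degree at most two in $x$. With probability at least $1-3e^{-2N}$, for all $x$,*

$$|A(x)|\le\delta_0n^2\quad\Longrightarrow\quad|A(x)\cap\Omega|\le D+\eta N.$$

The second describes agreement that is not accidental.

**Lemma 7.** *For $\delta\in(0,1)$ there are $K$ and $\beta_0>0$, depending only on $\delta$, with the following property. Let $X,Z$ be $\beta$-regular with $\beta\le\beta_0$, and let $\tau>0$. There are at most $K$ rectangles $I_l\times J_l$ such that:*

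- *the $J_l$ are disjoint, and $|I_l|,|J_l|\ge n/K$;*
- *$\|(X-Z)_{I_l\times J_l}\|_F\le K\tau n$;*
- *the rectangles cover all but $\delta n^2$ of the entries with $|X_e-Z_e|\le\tau$.*

Lines that meet these rectangles contribute almost no free parameters to $X$. The other lines contribute $r$ each, and (1) gives them more equations than that. Lemma 6 then shows that there are few such lines. Finally, (2) forces the rectangles on which $X$ matches $L^*$ to merge.

## 5 Future Work

The main open question is which parts of the two recovery regions can be reached in polynomial time. The restriction $r\le cn^{1/3}$ is used only to verify (R2), and the rest of the proof allows $r\le cn$. Our constants grow very rapidly as $\gamma\to0$, and their true order is unknown. We prove a Frobenius bound only outside a small fraction of the lines. Whether such a bound holds for the whole matrix up to the same thresholds is open.

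## A Appendix

We repeatedly use two consequences of regularity. For a $\beta$-regular factor $U$, a set $S\subseteq[n]$ and $x\in\mathbb R^r$,

$$\sum_{i\in S}(U_i\cdot x)^2\le4\sqrt{n|S|}\,|x|^2,\tag{3}$$

$$\sum_{i\in S}(U_i\cdot x)^2\ge\frac{\alpha^3n}{32}|x|^2\qquad\text{if }|S|\ge\alpha n\text{ and }\alpha\ge4\beta.\tag{4}$$

The first is (R1) with Cauchy–Schwarz. For the second, let $|x|=1$. The slab $\{u:|u\cdot x|\le\alpha/4\}$ is a test set, obtained with all $v_t=0$, and has Gaussian measure at most $\alpha/4$. So at least $\alpha n/2$ rows in $S$ lie outside it.

Two standard results are stated at the end as Theorems 12 and 13. Taking $c$ small ensures throughout that $n$ is large.

### Proof of Theorem 1

*Proof.* The hypothesis on $\epsilon$ implies $R\le1$. Take $b$ from Lemma 3, then $\rho$ from Lemma 5, then $\beta$ from Theorem 4. By Lemmas 3 and 8, with probability at least $1-2n^{-2}$, the matrix $L^*$ is admissible and $\Omega$ is $(\rho/2)$-uniform. Then $L^*$ is feasible with $T'=T$.

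Let $\sigma>0$, and let $X$ be feasible with discarded set $T'$. Put $H'=\Omega\setminus(T\cup T')$. Its degrees are at least $(1-2\epsilon)(1-\rho/2)d$, so (2) holds with $2\sigma$ in place of $\sigma$.

In the oblivious model, put $H=\Omega\setminus T'$. Its degrees are at least $(1-\epsilon)(1-\rho/2)d\ge(R+\gamma/2)d$, and (1) holds with $2\sigma$.

In the adaptive model, $1-2\epsilon\ge R+2\gamma$. So (1) holds with $2\sigma$, with $H=H'$, and with $L^*$ in place of $Y$.

In both cases the reference matrices in (1) are independent of $\Omega$. Condition on them, and apply Theorem 4 and then Lemma 5. The total failure probability is at most $4n^{-2}\le1/n$.

The event just obtained gives the conclusion simultaneously for all permitted choices made after sampling. For $\sigma=0$, consider these events for the noise levels $1/k$. With probability at least $1-1/n$, infinitely many of them occur. A matrix feasible at level zero is feasible at every level, so it equals $L^*$. □

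**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $\lambda,\eta\in(0,1)$, $r\le d$ and $d\ge C(\lambda,\eta)\log n$. With probability at least $1-n^{-2}$, the set $\Omega$ is $\lambda$-uniform, and every $Z$ of rank at most $2r$ satisfies*

$$\#\Big\{e\in\Omega:|Z_e|>\frac{C_0\|Z\|_F}{\eta n}\Big\}\le\eta N.$$

*Proof.* Chernoff's inequality gives the degree bounds. By matrix Bernstein, the centered indicator matrix of $\Omega$ has operator norm at most $\lambda d$, except with probability $2ne^{-\lambda^2d/3}$. This gives uniformity.

Put $t=C_0/\eta$, and let

$$\Phi=\sup_Z\sum_{e\in\Omega}\min\{|Z_e|/t,1\},$$

where $Z$ has rank at most $2r$ and $\|Z\|_F\le n$. Such a $Z$ has $\|Z\|_1\le n^2$ and nuclear norm at most $n\sqrt{2r}$.

Let $\Xi$ have independent random signs on $\Omega$ and zeros elsewhere. For matrices with i.i.d. centered entries, the expected operator norm is at most a constant times the expected largest row or column norm [11]. Hence $\mathbb E\|\Xi\|_2=O(\sqrt d)$. Symmetrization and contraction give

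$$\mathbb E\Phi\le\frac Nt+\frac{2n\sqrt{2r}}t\,\mathbb E\|\Xi\|_2\le\frac{\eta N}2$$

for large $C_0$.

A supremum of sums of $[0,1]$-valued functions of independent variables is self-bounding. Therefore $\Pr(\Phi\ge\mathbb E\Phi+x)\le\exp(-x^2/(2\mathbb E\Phi+2x/3))$ by [12, Theorem 6.12]. Take $x=\eta N/2$. □

### Proof of Theorem 4

*Proof.* Rescale so that $\sigma=1$. Put $\eta=\gamma^2\rho/400$, take $\delta_0$ from Lemma 6, and let $\delta=\delta_0/4$. The constants $K,\Lambda_0,\Lambda$ below depend only on $\gamma,\rho$. After fixing them, we take $\beta,\lambda,c$ small and $C$ large. We work on the event of Lemma 8.

For a matrix $X$ and $t>0$, define

$$F_t(X)=\{e:|X_e-L^*_e|\le t\},\qquad A_t(X)=F_t(X)\cup\{e:|X_e-Y_e|\le t\}.$$

*Step 1: a short list of reference matrices.* Fix $t$. Choose regular matrices $Z_1,Z_2,\dots$ for as long as possible, so that each set $\{e:|(Z_k)_e-Y_e|\le t\}$ contains more than $\delta n^2$ entries outside the earlier sets. This stops within $1/\delta$ steps. Let $\mathcal Z_t$ consist of these matrices and $L^*$. It has at most $2/\delta$ members and does not depend on $\Omega$.

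For any regular $X$, all but $\delta n^2$ entries of $A_t(X)$ satisfy $|X_e-Z_e|\le2t$ for some $Z\in\mathcal Z_t$. Apply Lemma 7 to each pair $X,Z$, with $\tau=2t$ and accuracy $\delta^2/2$.

For a suitable $K$, this gives at most $K$ rectangles in total, with sides at least $n/K$. Each is labelled by some $Z\in\mathcal Z_t$, and on it $X-Z$ has Frobenius norm at most $Ktn$. Let $B$ be their union, and let $B_0$ be the union of those labelled $L^*$. Then

$$|A_t(X)\setminus B|\le2\delta n^2,\qquad|F_t(X)\setminus B_0|\le\delta n^2.\tag{5}$$

*Step 2: removing parameters.* Call a line *uncovered* if it does not meet $B$. Let $\nu n$ be the larger of the numbers of uncovered rows and uncovered columns.

Lemma 9 gives a matrix $\widetilde X$ of rank at most $r$ with $\|X-\widetilde X\|_F\le24K^3tn$. It belongs to a family determined by the labelled rectangles, whose entries are quadratic in $D$ parameters, where

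$$D\le2r\nu n+2Kr^2\le R\nu N+\eta N.\tag{6}$$

Put $\Lambda_0=24K^3\max\{C_0/\eta,\delta^{-1/2}\}$. By Lemma 8 and Markov's inequality,

$$|X_e-\widetilde X_e|>\Lambda_0t\quad\text{for at most }\eta N\text{ entries of }\Omega\text{ and at most }\delta n^2\text{ entries overall}.\tag{7}$$

*Step 3: choosing the scale.* Put $\Lambda=1+2\Lambda_0$. The quantity $|A_t(X)|+|F_t(X)|$ is nondecreasing in $t$ and at most $2n^2$. So for some $t=\Lambda^k/\eta$ with integer $0\le k\le2/\delta$, it increases by at most $\delta n^2$ between $t$ and $\Lambda t$. Use this $t$, and put $t'=(1+\Lambda_0)t$. By (5) and (7), each of the sets

$$A_{t'}(\widetilde X)\setminus B,\qquad F_{t'}(\widetilde X)\setminus B_0\tag{8}$$

has at most $4\delta n^2=\delta_0n^2$ entries.

For a fixed scale and fixed labelled rectangles, the sets (8) form two families to which Lemma 6 applies. These families do not depend on $\Omega$. Their total number is at most

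$$2(2/\delta+1)(1+2\cdot4^n/\delta)^K\le e^N.$$

So, except with probability $3e^{-N}\le n^{-2}$, the conclusion of Lemma 6 holds for all of them. The rest of the proof is deterministic and applies to every $X$.

*Step 4: counting equations.* Since $t\ge1/\eta$, at most $\eta N$ entries of $H$ lie outside $A_t(X)$. Likewise, at most $\eta N$ entries of $H'$ lie outside $F_t(X)$. Combining this with (6), (7) and Lemma 6 gives

$$|H\setminus B|,\ |H'\setminus B_0|\le D+3\eta N\le R\nu N+4\eta N.$$

Counting along the uncovered rows or the uncovered columns gives $|H\setminus B|\ge(R+\gamma/2)\nu N$. Hence $\nu\le8\eta/\gamma$, and

$$|H'\setminus B_0|\le\xi N,\qquad\xi=9\eta/\gamma.$$

*Step 5: merging.* Consider the rectangles $I_l\times J_l$ labelled $L^*$. Their column sets are disjoint. Call one *tall* if $|I_l|\ge(1+\gamma)n/2$. Let $I$ and $J$ be the unions of the row sets and column sets of the tall rectangles.

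An entry of $H'$ in a column outside $J$ lies outside $B_0$ or in a rectangle that is not tall. By uniformity,

$$(\tfrac12+\gamma)d|J^c|\le\xi N+\tfrac{1+\gamma}2d|J^c|+K\lambda N.$$

With $\lambda\le\xi/K$, this gives $|J^c|\le4\xi n/\gamma$.

An entry of $H'$ in a row outside $I$ lies outside $B_0$ or in a column outside $J$. Thus $d|I^c|/2\le\xi N+2d|J^c|$. Both complements therefore have size at most $17\xi n/\gamma\le\rho n/2$.

For tall $l,l'$, the set $I_0=I_l\cap I_{l'}$ has at least $\gamma n$ elements. The matrix $X-L^*$ has Frobenius norm at most $Ktn$ on each of

$$I_0\times J_{l'},\qquad I_l\times J_l,\qquad I_0\times J_l.$$

Lemma 10, with $J_0=J_l$, bounds its norm on $I_l\times J_{l'}$ by a constant times $tn$. At most $K^2$ such rectangles cover $I\times J$, and $t\le\Lambda^{2/\delta}/\eta$. □

**Lemma 9.** *(Parameter reduction) Fix at most $K$ rectangles $I_l\times J_l$ with sides at least $n/K$, and matrices $Z_l$ of rank at most $r$. Suppose that $m$ lines meet no rectangle.*

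*There is a family of matrices of rank at most $r$, with entries quadratic in at most $r(m+2Kr)$ parameters, with the following property. If $X$ is $\beta$-regular, $\beta\le1/(4K)$, and $\|(X-Z_l)_{I_l\times J_l}\|_F\le\tau n$ for all $l$, then some member $\widetilde X$ satisfies $\|X-\widetilde X\|_F\le24K^2\tau n$.*

*Proof.* Write $Z_l=U^l(W^l)^T$ with $r$ columns in each factor. Assign each covered row to the first $I_l$ containing it, giving disjoint sets $\widehat I_l$. Let $\mathcal S\subseteq\mathbb R^n$ consist of the vectors whose restriction to each $\widehat I_l$ lies in the column space of $U^l_{\widehat I_l}$. Define $\mathcal S'$ symmetrically from the columns.

Then $\dim\mathcal S+\dim\mathcal S'\le m+2Kr$. Our family consists of the products $AB^T$, where the $r$ columns of $A$ lie in $\mathcal S$ and those of $B$ lie in $\mathcal S'$.

Write row $i$ of $X$ as $Va_i$, with $V$ regular. For $i\in\widehat I_l$, put $\widetilde a_i=(V_{J_l})^+W^l_{J_l}U^l_i$, where $+$ denotes the pseudoinverse. This is linear in $U^l_i$. By (3) and (4),

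$$|V(a_i-\widetilde a_i)|^2\le128K^3\,|(X-Z_l)_{i,J_l}|^2.$$

Replacing each covered row by $V\widetilde a_i$ gives a matrix whose columns lie in $\mathcal S$. So the orthogonal projector $P$ onto $\mathcal S$ satisfies $\|X-PX\|_F\le12K^2\tau n$. Symmetrically, the projector $Q$ onto $\mathcal S'$ satisfies $\|X-XQ\|_F\le12K^2\tau n$. Take $\widetilde X=PXQ$. □

**Lemma 10.** *(Splitting the error) Let $U$ be a $\beta$-regular left factor of $L^*$, let $V$ be a $\beta$-regular right factor of $X$, and put $\Delta=X-L^*$. Let $|I_0|,|J_0|\ge\alpha n$ with $\alpha\ge4\beta$. Then $\Delta=UB^T+AV^T$, where for all $I,J$,*

$$\|A_I\|_F+\|B_J\|_F\le\frac{C(\alpha)}{\sqrt n}\big(\|\Delta_{I_0\times J}\|_F+\|\Delta_{I\times J_0}\|_F+\|\Delta_{I_0\times J_0}\|_F\big).$$

*In particular, $\|\Delta_{I\times J}\|_F$ is at most $2C(\alpha)$ times the sum in parentheses.*

*Proof.* Put $B^T=(U_{I_0})^+\Delta_{I_0\times[n]}$. The bound on $B_J$ follows from (4).

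The map $Z\mapsto Z-U(U_{I_0})^+Z_{I_0\times[n]}$ is a left multiplication that annihilates $L^*$. So the rows of $\Delta-UB^T$ lie in the row space of $X$, and this matrix equals $AV^T$ for some $A$.

Restrict this identity to $I\times J_0$. Applying (4) to $V_{J_0}$ and (3) to $U$ bounds $A_I$. The last assertion follows from (3). □

### Proof of Lemma 5

*Proof.* Apply Lemma 10 with $I_0=I$ and $J_0=J$, using the admissible factors $U$ of $L^*$ and $V$ of $X$. View lines as vertices and sampled entries as edges. Let $O$ be the set of lines outside $I$ and $J$. Put $x_v=A_i$ if $v$ is row $i$, and $x_v=B_j$ if $v$ is column $j$. Lemma 10 and Cauchy–Schwarz give

$$\sum_{v\notin O}|x_v|\le C\|\Delta_{I\times J}\|_F.\tag{9}$$

For $e=(i,j)$, put $h_v(e)=A_i\cdot V_j$ at its row and $h_w(e)=U_i\cdot B_j$ at its column. Thus $\Delta_e=h_v(e)+h_w(e)$.

Consider a nonempty subset of $O$ whose larger side has $a$ lines. By uniformity it spans at most $\rho da$ edges. So one of its lines has at most $\rho d$ neighbors within it. Remove such lines one at a time, directing their remaining edges outward. This orients the edges inside $O$ with out-degrees at most $\rho d$.

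For $v\in O$, let $S_v$ consist of its edges in $H'$ other than its out-edges. These sets are disjoint, and $|S_v|\ge(1+\gamma)d/2$. Admissibility gives

$$bd|x_v|\le\sum_{e\in S_v}|h_v(e)|\le\sum_{e=\{v,w\}\in S_v}\big(|\Delta_e|+|h_w(e)|\big).$$

Sum over $v\in O$. A line $w\in O$ contributes $|h_w(e)|$ only on its out-edges. By admissibility and Cauchy–Schwarz, its total contribution is at most $3\sqrt\rho\,d|x_w|\le bd|x_w|/2$. A line $w\notin O$ has degree at most $2d$, so it contributes at most $5d|x_w|$. Hence

$$\frac b2\sum_{v\in O}|x_v|\le\sigma n+5\sum_{w\notin O}|x_w|.$$

Finally, (3) gives $\|\Delta\|_1\le2n\sum_v|x_v|$. Combine these bounds with (9). □

### Proof of Lemma 6

We symmetrize with a much larger second sample, a device found in [13]. Sign-pattern counts were applied to low-rank prediction in [14].

*Proof.* Let $k=\lceil e^{266/\eta}\rceil$ and $\delta_0=1/k$. Chernoff's inequality gives $\Pr(|\Omega|>4N)\le e^{-2N}$, so we may assume $D\le4N$. Let $\mathcal B$ be the event that the conclusion fails and $|\Omega|\le4N$.

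Draw independent copies $\Omega_2,\dots,\Omega_k$ of $\Omega_1=\Omega$. Let $m_e$ count the copies containing $e$. On $\mathcal B$, choose a violating set $A$ using $\Omega_1$ alone. Apply Markov's inequality twice to the other copies. With conditional probability at least $1/2$,

$$\sum_em_e\le4kN,\qquad\sum_{e\in A}m_e\le8N,\qquad|A\cap\Omega_1|>D+\eta N.\tag{10}$$

So $\Pr(\mathcal B)$ is at most twice the probability that some member of the family satisfies (10).

Now condition on multiplicities satisfying the first inequality. The events $e\in\Omega_1$ are independent, with probabilities $m_e/k$. For a fixed $A$ satisfying the second inequality,

$$\mathbb E\,k^{|A\cap\Omega_1|}\le\prod_{e\in A}(1+m_e)\le e^{8N}.$$

The third inequality therefore has probability at most $e^{8N}k^{-D-\eta N}$.

Only the intersection of $A$ with $\{e:m_e>0\}$ matters. It is determined by the signs of at most $16kN$ quadratics. By Theorem 12, the number of such intersections is at most

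$$(256ekN/D)^D\le k^De^{256N}.$$

Thus $\Pr(\mathcal B)\le2e^{264N}k^{-\eta N}\le2e^{-2N}$. □

### Proof of Lemma 7

*Proof.* Rescale so that $\tau=1$. Write $Z_{ij}=U_i\cdot w_j$ and $X_{ij}=a_i\cdot v_j$, where $U$ and the matrix with rows $v_j$ are regular. Let $F=\{e:|X_e-Z_e|\le1\}$. Constants in this proof depend only on $\delta$.

We first prove the following claim. If $|F\cap([n]\times J)|\ge\delta n^2/2$, then there are an $r\times r$ matrix $G$ and $J'\subseteq J$ with

$$|J'|\ge\delta n/32,\qquad|w_j-Gv_j|\le C\quad(j\in J').\tag{11}$$

Put $\delta_1=\delta/4$. At least $\delta_1n$ rows have at least $\delta_1n$ entries of $F$ in the columns $J$.

The slabs $\{(w,v):|u\cdot w-a\cdot v|\le1\}$ have VC dimension $O(r)$. By Theorem 13, there is a multiset of $s=\lceil r/\beta\rceil$ columns of $J$ on which every slab has frequency within $O(\sqrt\beta)\le\delta_1/4$ of its frequency on $J$. Form the test set from these columns, with

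$$h=\lceil(\delta_1n/|J|-\delta_1/4)s\rceil.$$

It contains at least $\delta_1n$ rows of $U$, so by (R2) its Gaussian measure is at least $\delta_1/2$. Each of its points $u$ has an $a$ with $|u\cdot w_j-a\cdot v_j|\le1$ for at least $\delta_1n/2$ columns of $J$. Lemma 11 now gives (11).

Start with $J=[n]$, and remove sets $J_1,J_2,\dots$ given by the claim for as long as it applies. There are at most $32/\delta$ of them. The remaining columns contain fewer than $\delta n^2/2$ entries of $F$.

Let $G_l$ be the matrix for $J_l$. Let $I_l$ consist of the rows with at least $\delta|J_l|/4$ entries of $F$ in the columns $J_l$. For $j\in J_l$,

$$X_{ij}-Z_{ij}=y_i\cdot v_j-Q_{ij},\qquad y_i=a_i-G_l^TU_i,\qquad Q_{ij}=U_i\cdot(w_j-G_lv_j).$$

By (3) and (11), $\|Q\|_F\le2Cn$. Each $i\in I_l$ has at least $\delta^2n/128$ entries of $F$ in the columns $J_l$. Applying (4) to those columns gives

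$$n|y_i|^2\le C'(n+|Q_i|^2).$$

Summing over $i\in I_l$ and using (3), we obtain $\|(X-Z)_{I_l\times J_l}\|_F\le C''n$.

The sets $I_l^c\times J_l$ together contain at most $\delta n^2/4$ entries of $F$. Discarding the rectangles with $|I_l|<\delta n/4$ loses at most another $\delta n^2/4$. □

The next lemma is the source of the dimension-free constant. Its proof combines dependent random choice [16] with a Gaussian form of self-correction for linearity tests [15].

**Lemma 11.** *(Linearity from weak agreement) For $\delta\in(0,1)$ there are $C,\beta_0>0$, depending only on $\delta$, with the following property. Let $v_1,\dots,v_n$ be the rows of a $\beta$-regular factor, with $\beta\le\beta_0$. Let $J\subseteq[n]$ and $w_j\in\mathbb R^r$ for $j\in J$.*

*Suppose that, with probability at least $\delta$ over a standard Gaussian $u$, some $a\in\mathbb R^r$ satisfies*

$$|u\cdot w_j-a\cdot v_j|\le1\quad\text{for at least }\delta n\text{ indices }j\in J.$$

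*Then some matrix $G$ satisfies $|w_j-Gv_j|\le C$ for at least $\delta n/4$ indices $j\in J$.*

*Proof.* Let $\kappa>0$ be small in terms of $\delta$, as required in Step 4, and put $\eta=\kappa^2/3$. All constants below depend only on $\delta$. We take $\beta_0$ small enough for each use of (4).

Where a suitable vector exists, choose one, $a(u)$, and let $F(u)\subseteq J$ be its agreement set. Elsewhere put $a(u)=0$ and $F(u)=\emptyset$. The conditions are semialgebraic, so this choice and the later one can be made measurably.

*Step 1: a well-connected set of columns.* Put $\pi_0=\eta\delta^3$. Call an ordered pair $(j,j')$ *weak* if $\Pr(j,j'\in F(u))<\pi_0$. Conditional on $F(u)\ne\emptyset$, the expected number of weak pairs in $F(u)^2$ is at most $\pi_0n^2/\delta$. So there is $S\subseteq J$ with $|S|\ge\delta n$ that contains at most $\eta|S|^2$ weak pairs.

*Step 2: predictions for a typical $u$.* Put $\theta_0=\sqrt{\eta\pi_0}/2$ and $\zeta=\theta_0\pi_0^2/8$. Given $u$, a *trial* draws an independent standard Gaussian $z$ and independent uniform angles $\theta,\theta'\in[-\theta_0,\theta_0]$. With $u_\theta=z\cos\theta+u\sin\theta$, we have

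$$u=\frac{u_\theta\cos\theta'-u_{\theta'}\cos\theta}{\sin(\theta-\theta')}.$$

If $|\theta-\theta'|\ge\zeta$, the trial returns

$$a'=\frac{a(u_\theta)\cos\theta'-a(u_{\theta'})\cos\theta}{\sin(\theta-\theta')},\qquad F'=S\cap F(u_\theta)\cap F(u_{\theta'}).$$

Otherwise it returns $a'=0$ and $F'=\emptyset$. In both cases,

$$|u\cdot w_j-a'\cdot v_j|\le4/\zeta\qquad(j\in F').\tag{12}$$

Fix a pair in $S^2$ that is not weak. Let $f$ be the indicator that $F(\cdot)$ contains both of its members, and let $\pi\ge\pi_0$ be the mean of $f$. Put $g(u)=\mathbb E_{z,\theta}f(u_\theta)$.

The Gaussian noise operator with correlation $\sin\theta$ contracts mean-zero functions in $L^2$ by the factor $|\sin\theta|$. So $g$ has mean $\pi$ and variance at most $\theta_0^2\pi$. By Chebyshev's inequality, $g(u)\ge\pi_0/2$ except with probability $\eta$. For such $u$, a trial puts both members in $F'$ with probability at least

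$$\mathbb E_z\big(\mathbb E_\theta f(u_\theta)\big)^2-\Pr(|\theta-\theta'|<\zeta)\ge g(u)^2-\zeta/\theta_0\ge\pi_0^2/8.$$

Run $k$ independent trials, where $(1-\pi_0^2/8)^k\le\eta$, and call the results $(a_t,F_t)$. Say that a pair is *covered* if both members lie in one $F_t$. Averaged over $u$ and the trials, the uncovered fraction of $S^2$ is at most $3\eta=\kappa^2$. Hence, outside a set of $u$ of measure at most $\kappa$, some outcome leaves at most $\kappa|S|^2$ pairs uncovered.

*Step 3: merging the predictions.* Fix such a $u$ and such an outcome. Fewer than $|S|/2$ indices lie in an intersection $F_t\cap F_{t'}$ of size less than $|S|/(2k^2)$. Among the other indices, some $j_0$ has at most $2\kappa|S|$ uncovered partners.

The sets $F_t$ containing $j_0$ therefore cover all but $2\kappa|S|$ indices of $S$. Any two of them share at least $\delta n/(2k^2)$ indices. By (12) and (4), their vectors $a_t$ are within a constant distance of each other.

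Let $\widetilde a$ be one of these vectors. By (3) and Markov's inequality, for each such $t$, the quantity $|(\widetilde a-a_t)\cdot v_j|$ is bounded by a constant outside $\kappa|S|/k$ indices. So for a constant $C_1$,

$$|u\cdot w_j-\widetilde a\cdot v_j|\le C_1\quad\text{for all but }3\kappa|S|\text{ indices }j\in S.\tag{13}$$

Let $\mathcal U$ be the set of all $u$ for which some vector satisfies (13), and choose one such vector $\widetilde a(u)$. The measure of $\mathcal U$ is at least $1-\kappa$. By (4), $|\widetilde a(u)|$ grows at most linearly in $|u|$, so it is square integrable.

*Step 4: passing to a linear map.* Put $W(u,j)=u\cdot w_j-\widetilde a(u)\cdot v_j$, and call $(u,j)\in\mathcal U\times S$ *bad* if $|W(u,j)|>C_1$. Let $S'$ consist of the indices in $S$ whose bad set has measure at most $6\kappa$. By (13), $|S'|\ge|S|/2$.

Work in $L^2(\mathcal U\times S')$, with Gaussian measure times counting measure. Let $G^Tu$ be the least-squares linear approximation to $\widetilde a(u)$ on $\mathcal U$. Then $W=W_1+W_2$ is an orthogonal decomposition, where

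$$W_1=u\cdot(w_j-Gv_j),\qquad W_2=(G^Tu-\widetilde a(u))\cdot v_j.$$

By Cauchy–Schwarz, the integral of $(u\cdot x)^2$ over a set of Gaussian measure $q$ is at most $\sqrt{3q}\,|x|^2$. Apply this to $W_1$ for each $j$. Apply (3) and (4) to $W_2$ for each $u$. We get

$$\|W_1\mathbf 1_{\rm bad}\|^2\le\frac{\sqrt{18\kappa}}{1-\sqrt{3\kappa}}\|W_1\|^2,\qquad\|W_2\mathbf 1_{\rm bad}\|^2\le\frac{1024\sqrt{3\kappa}}{\delta^3}\|W_2\|^2.$$

Choose $\kappa$ so that $\sqrt{3\kappa}\le1/2$ and both coefficients are at most $1/16$. This choice involves only $\delta$.

Orthogonality now gives $\|W\mathbf 1_{\rm bad}\|\le\|W\|/2$, and hence $\|W\|\le2C_1\sqrt{|S'|}$. Therefore

$$\frac12\sum_{j\in S'}|w_j-Gv_j|^2\le\|W_1\|^2\le4C_1^2|S'|.$$

At least half the indices in $S'$ satisfy $|w_j-Gv_j|\le4C_1$. □

### Proof of Lemma 3

*Proof.* We treat $U=U^*$. The argument for $V^*$ is the same.

*Condition (R1).* The norm $\|U\|_{2\to4}$ is a 1-Lipschitz function of the Gaussian entries. By the Chevet–Gordon inequality [17], its mean is at most $(3n)^{1/4}+\sqrt r$. So it exceeds $2n^{1/4}$ with probability $e^{-\Omega(\sqrt n)}$.

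*Condition (R2).* Fix $u$. Membership of $u$ in a test set is determined by $h$ and by the feasibility of subsystems of the $2s$ inequalities

$$\pm a\cdot v_t\le1\pm u\cdot w_t.$$

By Farkas' lemma, a subsystem is infeasible exactly when some minimally dependent set of its coefficient rows has a positive dependence with negative right-hand side. By Cramer's rule, this is determined by the signs of the minors of the $2s\times(r+1)$ augmented matrix.

There are at most $2^{4s}$ minors. Each has degree at most $r+1$ in the $2rs$ parameters $(w_t,v_t)$. By Theorem 12, test sets cut out at most

$$(s+1)\big(8e(r+1)2^{4s}\ell\big)^{2rs}$$

subsets of any $\ell$ points. Their VC dimension is therefore $O(rs^2)=O(r^3/\beta^2)$. For $r\le cn^{1/3}$, Theorem 13 gives (R2), except with probability $e^{-\beta^2n/2}$.

*The conditions on each line.* Condition on $\Omega$. Except with probability $2ne^{-d/3}$, all its degrees are at most $2d$. Since $r\le d/2$, the Gaussian operator norm bound gives $\|U_{\Omega_j}\|_2\le3\sqrt d$, except with probability $e^{-d/3}$.

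On this event, suppose that $\sum_{i\in S}|U_i\cdot x|<bd$ for a unit vector $x$ and a set $S\subseteq\Omega_j$ of size $m\ge(1+\gamma)d/2$. Fix a $b$-net of the sphere of size at most $(3/b)^r$. Some net point $x'$ then has $\sum_{i\in S}|U_i\cdot x'|\le6bd$.

For fixed $S$ and $x'$, the probability of this is at most the volume of an $\ell_1$ ball of radius $6bd$ in $\mathbb R^m$. That volume is $(12bd)^m/m!\le(24eb)^m$. For small $b(\gamma)$, the union bound is at most

$$2^{2d}(3/b)^{d/2}(24eb)^{(1+\gamma)d/2}\le e^{-d}.$$

A union bound over lines finishes the proof. □

### Proof of Theorem 2

*Proof.* The real matrices of rank $r$ form an analytic manifold of dimension $D=2nr-r^2$, on which $L^*$ has a density. Let $P_H$ denote restriction to $H$. Call $H$ *deficient* if the differential of $P_H$ on this manifold has rank less than $D$ almost everywhere.

Let $H$ be deficient. Off a closed null set, the rank of the differential is locally constant. In suitable local coordinates, $P_H$ is then a projection with fibers of positive dimension. Fubini's theorem gives the following fact.

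> $(*)$ A Borel set that meets each fiber of $P_H$ in a countable set contains $L^*$ with probability zero.

Draw $L'$ from the conditional law of $L^*$ given $P_H(L^*)$, conditionally independently of $L^*$. The pair $(L^*,L')$ is exchangeable and agrees on $H$. Applying $(*)$ to the atoms of the conditional laws shows that $L'\ne L^*$ almost surely.

*The pairing attack.* Suppose that a deficient $H$, chosen independently of $L^*$, contains every sampled entry outside a set $Q$, also independent of $L^*$. Split $Q$ into $Q_1,Q_2$ by fair coin flips. Take $Y=L'$ and $T=Q_1\cap\Omega$.

Exchanging $L^*$ with $L'$ and $Q_1$ with $Q_2$ preserves both the joint law and the observations. So an estimator returns $L'$ as often as it returns $L^*$, and it succeeds with probability at most $1/2$.

*Case 1: $\epsilon^*=1/4$, in either model.* Let $|I|=|J|=\lfloor n/2\rfloor$. Put $H=(I\times J)\cup(I^c\times J^c)$, and let $Q$ be its complement. Multiplying the rows in $I$ by $t$ and the columns in $J$ by $1/t$ preserves $P_H$, so $H$ is deficient. The pairing attack is oblivious here, because $H$ does not depend on $\Omega$. It corrupts an expected fraction $1/4+O(1/n)$ of the samples in each line.

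*Case 2: the adaptive model, with $\epsilon^*=(1-R)/2$.* Put each entry in $Q$ independently with probability $q=\max\{0,1-R+\gamma\}$, and let $H=\Omega\setminus Q$. Use the pairing attack. Each sample is corrupted with probability $q/2$, which is either zero or at most $\epsilon-\gamma/2$.

*Case 3: the oblivious model, with $\epsilon^*=1-R$.* Choose $Q$ in the same way with $q=\max\{0,1-R+\gamma/2\}$, which is either zero or at most $\epsilon-\gamma/2$. Let $H=\Omega\setminus Q$, $T=Q\cap\Omega$ and $Y=0$. Given $\Omega$ and $Q$, the observations depend only on $P_H(L^*)$. If $H$ is deficient, $(*)$ shows that the success probability is zero.

In Cases 2 and 3,

$$\mathbb E|H|\le(\min\{R,2\}-\gamma/2)N,\qquad D=RN\Big(1-\frac r{2n}\Big)\ge(\min\{R,2\}-\gamma/4)N$$

for small $c$. So $|H|<D$ except with probability exponentially small in $N$, and any such $H$ is deficient.

In all three cases, Chernoff's inequality and $d\ge C\log n$ show that $T$ is $\epsilon$-sparse except with probability $n^{-2}$. If $T$ is not sparse or $H$ is not deficient, the adversary corrupts nothing. This adds at most $1/n$ to the success probability. □

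**Theorem 12.** *(Warren's bound; see [18]) Any $m\ge D$ real polynomials of degree at most $g\ge1$ in $D$ variables realize at most $(8egm/D)^D$ sign vectors in $\{-,0,+\}^m$.*

**Theorem 13.** *(Uniform convergence; [17, Theorem 8.3.23] with the bounded differences inequality) Consider a class of events of VC dimension $h\ge1$ and $m$ independent samples from a common distribution. The largest difference between empirical frequency and probability has expectation at most $C\sqrt{h/m}$, for an absolute constant $C$. It exceeds its expectation by $x$ with probability at most $e^{-2mx^2}$.*
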